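# A Sharp Constant-Factor Dichotomy of Functions in Multiterminal Distributed Computing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han and Kobayashi asked which symbol-wise functions of $L$ separately encoded finite sources have the Slepian–Wolf region as their rate region for every positive i.i.d. source. They answered the question for $L=2$ and gave a necessary condition for general $L$. We prove two converse bounds that do not assume conditional independence. The first holds for smooth sources and contains Watanabe's general converse as a special case. The second holds for symbol-wise functions of positive i.i.d. sources, and it gives a dichotomy for every $L$. If the Han–Kobayashi condition holds, Slepian–Wolf coding is optimal for all such sources up to the factor $\binom{L-1}{\lfloor (L-1)/2\rfloor}$. If it fails, no finite factor works. The constant is best possible for every $L$ when arbitrary finite alphabets are allowed. Finally, deciding exact optimality for all such sources is coNP-hard when $L$ is part of the input and the function is a map on $\{0,1\}^L$, at most two-to-one, given by its list of collisions.

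## I. Introduction

In distributed function computing, $L$ terminals encode correlated sources separately, and a decoder must output a function of them. The decoder can always recover the sources first, so the Slepian–Wolf (SW) region [14] is achievable. Körner and Marton [8] showed that linear codes can do better. A basic question is which functions allow such a saving.

Han and Kobayashi [7] studied this question for symbol-wise functions and positive i.i.d. sources, that is, those with full support. For two terminals, they proved that the SW region is optimal for all such sources exactly when the function satisfies a combinatorial condition. For more terminals, they showed that an extension of this condition, which we call the *HK condition*, is still necessary. Their sufficient conditions do not match it.

Kuzuoka and Watanabe [9], [10] introduced smooth sources, which may have memory, and a converse method for a decoder with full side information. Watanabe [17] extended the method to the case in which all sources are encoded, assuming that the function value makes groups of sources conditionally independent. He obtained a weaker sufficient condition for i.i.d. sources and a complete classification for smooth sources. More recently, Tsujino and Watanabe [16] determined the sources for which the SW region is optimal for the binary modulo-sum of two terminals.

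These results leave three questions.

1. What replaces the converse of [17] when conditional independence fails?
2. For general $L$, what does the HK condition imply about the rate region?
3. Can an easily checked condition characterize exact SW optimality for i.i.d. sources and all $L$?

For the first question we prove two bounds. Theorem 1 applies to smooth sources and informative functions. It replaces conditional independence by a rate penalty, which may be minimized over couplings of the side information. The converse in [17, Theorem 1] is a case of zero penalty. Theorem 2 is a single-letter outer bound for every symbol-wise function of a positive i.i.d. source.

Our main result, Theorem 3, answers the second question for positive i.i.d. sources. Put
$$\kappa_L:=\binom{L-1}{\lfloor (L-1)/2\rfloor},\qquad (\kappa_1,\kappa_2,\ldots)=(1,1,2,3,6,10,\ldots).$$
Under the HK condition, every achievable rate tuple enters the SW region after multiplication by $\kappa_L$. Without it, the saving over SW coding is unbounded. For each $L$, no smaller constant works for all finite alphabets. Since $\kappa_2=1$, the two-terminal theorem of [7] is a special case.

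Theorem 4 answers the third question negatively, unless $\mathrm P=\mathrm{NP}$, for functions described by their collisions. Exact optimality is coNP-hard to decide even for binary sources and functions satisfying the HK condition. The number of terminals grows in this reduction. We do not give an exact classification for a fixed $L\ge3$.

### Organization of Paper

Section II formulates the problem, and Section III outlines the method. Section IV proves the two converse bounds. Section V proves the dichotomy, and Section VI the hardness result. Section VII concludes. The appendix contains two coding lemmas.

### Notations

All alphabets are finite, and logarithms are to base 2. We write $[1:n]=\{1,\ldots,n\}$ and $\mathcal L=[1:L]$. For $A\subseteq\mathcal L$, put $A^c=\mathcal L\setminus A$, $x_A=(x_\ell:\ell\in A)$ and $R(A)=\sum_{\ell\in A}R_\ell$. The vector $\mathbf 1_A$ is the indicator of $A$, and $d_H$ is the Hamming distance. Sequences of symbols are written in bold. For $x,y\in\mathcal X_{\mathcal L}$, let $D(x,y)=\{\ell:x_\ell\ne y_\ell\}$.

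## II. Problem Formulation

Let $\mathbf X=\{X^n_{\mathcal L}\}_{n\ge1}$ be a source on $\mathcal X_{\mathcal L}=\mathcal X_1\times\cdots\times\mathcal X_L$. Let $\mathbf f=\{f_n\}$ be a sequence of functions on $\mathcal X_{\mathcal L}^n$, and put $Z_n=f_n(X^n_{\mathcal L})$. Terminal $\ell$ sends $M_\ell=\varphi_\ell(X_\ell^n)\in\mathcal M_\ell$, and the decoder estimates $Z_n$ from $M_{\mathcal L}$.

**Definition 1.** A tuple $R=(R_\ell)$ is *achievable* if some sequence of codes has error probability tending to zero and $\limsup_n\frac1n\log|\mathcal M_\ell|\le R_\ell$ for every $\ell$. The set of achievable tuples is $\mathcal R(\mathbf X|\mathbf f)$.

This set is closed, by a diagonal argument. We write $\mathcal R(\mathbf X|\mathbf f,\mathbf g)$ when two functions are to be computed. The identity function gives the SW region $\mathcal R_{\rm SW}(\mathbf X)$. For an i.i.d. source, it consists of the tuples with $R(A)\ge H(X_A|X_{A^c})$ for all $A$.

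**Definition 2 ([9]).** The source is *smooth* if there is $0<q<1$ such that $P_{X^n_{\mathcal L}}(\mathbf x)\ge qP_{X^n_{\mathcal L}}(\mathbf y)$ for all $n$ and all $\mathbf x,\mathbf y$ that differ at a single time.

Positive i.i.d. sources are smooth. A map $f:\mathcal X_{\mathcal L}\to\mathcal V$ defines the *symbol-wise* function $f^n$, which applies $f$ at each time. Following [17], its *projection* to $A$ is
$$f_A(x_A):=\big(f(x_A,z):z\in\mathcal X_{A^c}\big).$$
Put $V_A=f_A(X_A)$ and $V=V_{\mathcal L}=f(X_{\mathcal L})$. Directly from the definition,
$$B\subseteq A\quad\Longrightarrow\quad V_A\text{ is a function of }(V_B,X_{B^c}).\tag{1}$$

**Definition 3 ([7]).** The map $f$ satisfies the *HK condition* if $f_D(x_D)\ne f_D(y_D)$ for all distinct $x,y\in\mathcal X_{\mathcal L}$, where $D=D(x,y)$.

**Definition 4.** The *SW factor* $\rho(f)$ is the infimum of all $\rho\ge1$ such that
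$$\rho\cdot\mathcal R(\mathbf X|\{f^n\})\subseteq\mathcal R_{\rm SW}(\mathbf X)$$
for every positive i.i.d. source. It is $\infty$ if there is no such $\rho$.

The class $\mathcal F^{\sf iid}_{\sf SW}$ studied in [7], [17] consists of the functions with $\rho(f)=1$. We write $R^*(P|f)$ for the minimum achievable sum rate when the source is i.i.d. with distribution $P$. For any $P$, possibly with zeros, let $P_\delta$ be its mixture with the uniform distribution on $\mathcal X_{\mathcal L}$, the latter having weight $\delta\in(0,1)$.

## III. An Overview of the Approach

Consider two terminals, a positive i.i.d. source, and a function whose table has distinct rows and distinct columns. By the method of [10], the pair $(M_1,X_2^n)$ nearly determines $X_1^n$, and the same holds with the terminals exchanged. Up to terms $o(n)$,
$$\begin{aligned}H(M_1,M_2)&=nH(V)+H(M_1,M_2|V^n)\\&\ge nH(V)+H(M_1|X_2^n,V^n)+H(M_2|X_1^n,V^n)\\&\ge n\big[H(V)+H(X_1|X_2,V)+H(X_2|X_1,V)\big].\end{aligned}$$
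No conditional independence has been used. It is needed only to identify the last bracket with $H(X_1,X_2)$.

For more terminals, we repeat this step with overlapping subsets and fractional weights. The result is a weighted sum of conditional entropies, one for each edge of the lattice of nonempty subsets of $\mathcal L$. We then show that, under the HK condition, the terms along a certain spanning tree add up to at least $H(X_{\mathcal L})$. Averaging this tree over all orders of the terminals produces the same terms as the converse, with weights larger by at most the factor $\kappa_L$.

## IV. General Results

**Definition 5.** Let $A\subseteq\mathcal L$ and $g:\mathcal X_A\to\mathcal W$. The sequence $\mathbf f$ is *semi $g$-informative* if, for every $n$ and $i\in[1:n]$, there is a map $\xi_{n,i}$ such that
$$\xi_{n,i}\Big(\big(f_n(\mathbf x_A,z\mathbf x_{A^c}^{(-i)}):z\in\mathcal X_{A^c}\big)\Big)=g(x_{A,i})\quad\text{for all }\mathbf x.$$
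Here $z\mathbf x^{(-i)}_{A^c}$ is $\mathbf x_{A^c}$ with its $i$th symbol replaced by $z$.

We call $g$ *local* if $g(x_A)=(g_\ell(x_\ell):\ell\in A)$. For local $g$, Definition 5 is the semi-informative property of [17]. A symbol-wise function is always semi $f_A$-informative.

**Theorem 1.** Let $\mathbf X$ be smooth, and let $\mathbf f$ be semi $g$-informative for a local map $g$ on $\mathcal X_A$. Let $(S_n,Y_n)$ be finite-valued random variables, jointly distributed with $X^n_{\mathcal L}$, such that

1. $(X_A^n,Y_n)$ has the same distribution as $(X_A^n,X^n_{A^c})$;
2. $\Pr(\gamma_n(Z_n)\ne S_n)\to0$ for some maps $\gamma_n$.

Put
$$\imath_n:=\log\frac{P_{Y_n|X_A^nS_n}(Y_n|X_A^n,S_n)}{P_{Y_n|S_n}(Y_n|S_n)},\qquad \Delta:=\inf\{\alpha\ge0:\Pr(\imath_n>n\alpha)\to0\}.$$
Then $R\in\mathcal R(\mathbf X|\mathbf f)$ implies $R+\Delta\mathbf 1_A\in\mathcal R(\mathbf X|\mathbf f,\{g^n\})$.

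**Remark 1.** In [17, Theorem 1], the terminals are partitioned, and $X_A^n-S_n-X_{A^c}^n$ is a Markov chain for each part $A$. The choice $Y_n=X^n_{A^c}$ then gives $\Delta=0$. Applying Theorem 1 to the parts in turn recovers the converse there, because appending a function to $\mathbf f$ preserves all the hypotheses. Section VI uses a different coupling that also has $\Delta=0$.

For a symbol-wise function of an i.i.d. source, the best memoryless coupling with $S_n=V^n$ gives $\Delta=\min I(X_A;Y|V)$. This is the unique information of Bertschinger et al. [2]. Comparisons between the function value and the side information were used for the modulo-sum in [3, Problem 16.23] and [13].

For the second bound, a *fractional packing* of $A$ is a family of weights $\lambda_B\ge0$, indexed by the nonempty proper subsets of $A$, with $\sum_{B\ni\ell}\lambda_B\le1$ for every $\ell\in A$. Put $\Lambda(A)=0$ for $|A|=1$, and define recursively
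$$\Lambda(A):=\max_\lambda\sum_{\emptyset\ne B\subsetneq A}\lambda_B\big[H(V_B|X_{B^c},V_A)+\Lambda(B)\big].$$

**Theorem 2.** For every symbol-wise function and every positive i.i.d. source, each achievable tuple satisfies
$$R(A)\ge H(V_A|X_{A^c})+\Lambda(A)\qquad\text{for all nonempty }A\subseteq\mathcal L.$$

The first term is the cut-set bound. The proof applies the fractional form [12] of Han's inequality [6] layer by layer, much as in symmetrical multilevel diversity coding [18]. A related refinement of the cut-set bound by partitions appears in [5] for zero-error network function computation.

**Corollary 1.** Under the assumptions of Theorem 2, with $a=|A|$,
$$R(A)\ge H(V_A|X_{A^c})+\sum_{\emptyset\ne B\subsetneq A}\binom{a-1}{|B|-1}^{-1}\frac1{a-|B|}\sum_{\ell\in A\setminus B}H(V_B|X_{B^c},V_{B\cup\{\ell\}}).\tag{2}$$

*Proof.* At every set $C$ in the recursion, give weight $1/(|C|-1)$ to each subset of size $|C|-1$. Let $|B|=b$. There are $(a-b-1)!$ descending chains from $A$ to $B\cup\{\ell\}$. Each contributes $\prod_{j=b}^{a-1}j^{-1}$ to the coefficient of $H(V_B|X_{B^c},V_{B\cup\{\ell\}})$. The total is $(a-b-1)!\,(b-1)!/(a-1)!$, as claimed. ∎

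### A. Proof of Theorem 1

We begin with the side-information argument of [10], [17].

**Lemma 1.** Let $\mathbf X$ be smooth, and let $\mathbf f$ be semi $g$-informative for some $g:\mathcal X_A\to\mathcal W$, not necessarily local. Put $W=g^n(X_A^n)$. For any codes with error probability $\varepsilon_n\to0$, there are maps $\chi_n$ and numbers $\beta_n\to0$ such that
$$\Pr\big(d_H(W,\chi_n(M_A,X^n_{A^c}))>n\beta_n\big)\le\beta_n.\tag{3}$$
Moreover, $H(W|M_A,X^n_{A^c})=o(n)$.

*Proof.* Fix $i$. For each $z\in\mathcal X_{A^c}$, encode $zX_{A^c}^{(-i)}$ and run the decoder on the resulting messages together with $M_A$. Apply $\xi_{n,i}$ to the list of outputs. This defines the $i$th component of $\chi_n$.

That component is wrong only if the code errs on one of the $|\mathcal X_{A^c}|$ inputs obtained by cyclically shifting the $i$th symbol of $X^n_{A^c}$. Each shift is a bijection of $\mathcal X_{\mathcal L}^n$ and changes probabilities by a factor of at most $1/q$. The component is therefore wrong with probability at most $\eta_n=|\mathcal X_{A^c}|\varepsilon_n/q$. Markov's inequality gives (3) with $\beta_n=\sqrt{\eta_n}$. Fano's inequality, applied to each component, gives the entropy bound. ∎

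Take codes that achieve $R$, and fix $\delta>0$. By the first hypothesis of the theorem, (3) also holds with $Y_n$ in place of $X^n_{A^c}$. Define
$$\pi(w,m,s):=\sum_yP_{Y_n|S_n}(y|s)\,\mathbf 1\big[d_H(w,\chi_n(m,y))\le n\beta_n\big]$$
and the list
$$\mathcal T(m,s):=\{w:\pi(w,m,s)\ge2^{-n(\Delta+2\delta)}\}.$$
The sum $\sum_w\pi(w,m,s)$ is at most the size of a Hamming ball of radius $n\beta_n$. Hence $|\mathcal T(m,s)|\le2^{n(\Delta+3\delta)}$ for large $n$.

Both $W$ and $M_A$ are functions of $X_A^n$. Condition on values of $(X_A^n,S_n)$ for which $W\notin\mathcal T(M_A,S_n)$. The conditional probability that both $\imath_n\le n(\Delta+\delta)$ and $d_H(W,\chi_n(M_A,Y_n))\le n\beta_n$ is at most
$$2^{n(\Delta+\delta)}\pi(W,M_A,S_n)\le2^{-n\delta}.$$
Consequently,
$$\Pr(W\notin\mathcal T(M_A,S_n))\le\beta_n+\Pr(\imath_n>n(\Delta+\delta))+2^{-n\delta}\to0.$$

Now let each terminal $\ell\in A$ also send a random bin index of $g_\ell^n(X^n_\ell)$, using $\lceil2^{n(\Delta+4\delta)}\rceil$ bins. The decoder estimates $Z_n$, and then $S_n$ through $\gamma_n$. It looks in the corresponding list for an element that matches all bin indices.

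Any $w\ne W$ differs from $W$ at some terminal, so it matches with probability at most $2^{-n(\Delta+4\delta)}$. The average error probability therefore tends to zero, and some deterministic binning does as well. Thus $R+(\Delta+4\delta)\mathbf 1_A$ is achievable for both functions. Let $\delta\to0$. ∎

### B. Proof of Theorem 2

Fix codes with vanishing error probability. Lemma 1, applied with $g=f_B$, gives
$$H(V_B^n|M_B,X^n_{B^c})=o(n)\quad\text{for every nonempty }B.\tag{4}$$
We show by induction on $|A|$ that
$$H(M_A|X^n_{A^c},V^n_A)\ge n\Lambda(A)-o(n).\tag{5}$$
This is trivial for $|A|=1$. Otherwise, put $C=(X^n_{A^c},V_A^n)$ and take a fractional packing $\lambda$. By the chain rule, and because conditioning reduces entropy,
$$\begin{aligned}H(M_A|C)&\ge\sum_B\lambda_B\sum_{\ell\in B}H(M_\ell|M_{A\cap[1:\ell-1]},C)\\&\ge\sum_B\lambda_BH(M_B|M_{A\setminus B},C)\\&\ge\sum_B\lambda_BH(M_B|X^n_{B^c},V_A^n).\end{aligned}$$
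By (1), (4) and the induction hypothesis,
$$\begin{aligned}H(M_B|X^n_{B^c},V_A^n)&=I(M_B;V_B^n|X^n_{B^c},V_A^n)+H(M_B|X^n_{B^c},V_B^n)\\&\ge nH(V_B|X_{B^c},V_A)+n\Lambda(B)-o(n).\end{aligned}$$
This proves (5). Finally,
$$\sum_{\ell\in A}\log|\mathcal M_\ell|\ge H(M_A|X^n_{A^c})=I(M_A;V_A^n|X^n_{A^c})+H(M_A|X^n_{A^c},V_A^n),$$
and the theorem follows from (4) and (5). ∎

## V. Any Number of Terminals with I.I.D. Sources

**Theorem 3.** Let $L\ge1$ and $f:\mathcal X_{\mathcal L}\to\mathcal V$.

1. Suppose that $f$ satisfies the HK condition. Then, for every positive i.i.d. source, each achievable tuple satisfies
$$R(A)\ge\frac{H(X_A|X_{A^c})}{\kappa_{|A|}}\qquad\text{for all nonempty }A\subseteq\mathcal L.$$
In particular, $\rho(f)\le\kappa_L$.
2. Suppose that $f$ violates the HK condition. Then there are positive i.i.d. sources whose entropy tends to one bit while $R^*$ tends to zero. In particular, $\rho(f)=\infty$.
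3. The supremum of $\rho(f)$, over all finite alphabets and all $L$-terminal functions satisfying the HK condition, equals $\kappa_L$.

Part 2 uses the coding idea of [7]. Parts 1 and 3 are the new content.

**Example 1.** For $L=2$, the HK condition says that the rows of $f$ are distinct, the columns are distinct, and $f(x)\ne f(y)$ whenever $x$ and $y$ differ in both coordinates. Theorem 3 gives $\rho(f)=1$ in this case and $\rho(f)=\infty$ otherwise.

**Example 2.** For $L=3$, a function satisfying the HK condition obeys the SW constraints on single rates and on pairs exactly. Its sum rate is at least $H(X_1,X_2,X_3)/2$, and $1/2$ cannot be replaced by a larger constant valid for all such functions.

**Remark 2.** If Definition 4 is taken over all smooth sources, the factor is either $1$ or $\infty$. It is $1$ for the pseudo identity functions, by [17, Theorem 3]. For any other $f$, it is shown in [17, Section VII-B] that some block function $f^m$ violates the HK condition. Part 2, applied to $f^m$, then gives smooth block-i.i.d. sources with unbounded factor.

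### A. Proof of Part 1

Fix $A$ and a linear order on it. For $B\subsetneq A$, let $B^+$ be $B$ together with the first element of $A\setminus B$.

**Lemma 2.** If $f$ satisfies the HK condition, then for every positive distribution $P$,
$$H(X_A|X_{A^c})\le H(V_A|X_{A^c})+\sum_{\emptyset\ne B\subsetneq A}H(V_B|X_{B^c},V_{B^+}).\tag{6}$$

*Proof.* Relabel the terminals so that $A=[1:a]$ with its usual order. Fix $x\in\mathcal X_{\mathcal L}$. For nonempty $B\subseteq A$, define
$$\mathcal N_B:=\{y:y_{B^c}=x_{B^c},\ f_B(y_B)=f_B(x_B)\}.$$
By (1), these sets increase with $B$. Also define
$$\mathcal K_A:=\{y:y_{A^c}=x_{A^c}\},\qquad\mathcal K_B:=\{y\in\mathcal N_{B^+}:y_{B^c}=x_{B^c}\}\quad(B\ne A).$$
Then $x\in\mathcal N_B\subseteq\mathcal K_B\subseteq\mathcal K_A$. Inequality (6) is obtained by taking logarithms and averaging over $x\sim P$ in
$$\frac{P(\mathcal K_A)}{P(x)}\le\prod_{\emptyset\ne B\subseteq A}\frac{P(\mathcal K_B)}{P(\mathcal N_B)}.\tag{7}$$

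To prove (7), order the nonempty subsets of $A$ by declaring $B'\prec B$ if $\sum_{\ell\in B'}2^\ell<\sum_{\ell\in B}2^\ell$. Put
$$\mathcal U_B:=\{x\}\cup\bigcup_{B'\prec B}\mathcal K_{B'}.$$
We claim that $\mathcal N_B\subseteq\mathcal U_B$.

Let $y\in\mathcal N_B\setminus\{x\}$, and put $D=D(x,y)\subseteq B$. The HK condition gives $y\notin\mathcal N_D$, whereas $y\in\mathcal N_A$. Put $D_j=D\cup[1:j]$ for $0\le j\le a$, and take the largest $j$ with $y\notin\mathcal N_{D_j}$. Then $j<a$ and $D_{j+1}\ne D_j$, so $D_{j+1}=D_j^+$. Hence $y\in\mathcal K_{D_j}$.

Since $y\in\mathcal N_B\setminus\mathcal N_{D_j}$, we have $B\not\subseteq D_j$. Thus $B\setminus D_j$ contains an element larger than $j$, while $D_j\setminus B\subseteq[1:j]$. It follows that $D_j\prec B$, which proves the claim.

By the claim,
$$\frac{P(\mathcal U_B\cup\mathcal K_B)}{P(\mathcal U_B)}=1+\frac{P(\mathcal K_B\setminus\mathcal U_B)}{P(\mathcal U_B)}\le1+\frac{P(\mathcal K_B\setminus\mathcal N_B)}{P(\mathcal N_B)}=\frac{P(\mathcal K_B)}{P(\mathcal N_B)}.$$
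Multiply these inequalities in the order $\prec$. The left side telescopes to $P(\mathcal K_A)/P(x)$, which gives (7). ∎

Now average (6) over all orders of $A$. For fixed $B$, the first element of $A\setminus B$ is uniform on $A\setminus B$. Hence
$$H(X_A|X_{A^c})\le H(V_A|X_{A^c})+\sum_{\emptyset\ne B\subsetneq A}\frac1{a-|B|}\sum_{\ell\in A\setminus B}H(V_B|X_{B^c},V_{B\cup\{\ell\}}).$$
Every binomial coefficient in (2) is at most $\kappa_a$, and $\kappa_a\ge1$. The right side is therefore at most $\kappa_aR(A)$. Since $\kappa_a\le\kappa_L$, part 1 follows. ∎

### B. Proof of Part 2

Take $x\ne y$ that violate the HK condition, and let $P$ be uniform on $\{x,y\}$. Apply Lemma 4 of the appendix with block length one and the blocks $x,y$. The variable $U$ in that lemma is constant under $P$. Thus $R^*(P_\delta|f)\to0$ as $\delta\to0$, while $H(P_\delta)\to1$. ∎

### C. Proof of Part 3

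By part 1, only a lower bound is needed, and we may assume $L\ge2$. Let $\mathcal S$ be the family of all subsets of $[1:L-1]$ of size $\lfloor(L-1)/2\rfloor$, so that $|\mathcal S|=\kappa_L$. Fix a prime $p$. Terminals $1,\ldots,L-1$ have alphabet $\mathbb F_p$. Terminal $L$ has alphabet $\mathcal S\times\mathbb F_p$.

For $x_L=(T,k)$ and $\ell<L$, call $\tilde x_\ell:=k\,\mathbf 1[\ell\in T]$ the *nominal symbol* of terminal $\ell$. Define
$$f(x):=\Big(T,\ (x_\ell-\tilde x_\ell)_{\ell<L},\ k\cdot\mathbf 1\big[x_\ell\ne0\text{ for all }\ell\in[1:L-1]\setminus T\big]\Big).$$

*The HK condition holds.* Let $x\ne y$. If $f(x)\ne f(y)$, their projections to $D(x,y)$ differ. If $f(x)=f(y)$, the two points have the same $T$ and the same differences $x_\ell-\tilde x_\ell$. They must then have different $k$, and $D(x,y)=T\cup\{L\}$. Setting every coordinate outside this set to $1$ makes $f$ reveal $k$, so the projections again differ.

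*The source.* Under $P$, let $X_L$ be uniform, and let every other terminal observe its nominal symbol. Then $H(P)=\log\kappa_L+\log p$.

*The code.* Consider a block of length $m$. For each $T\in\mathcal S$, terminal $L$ forms the subsequence $\mathbf k_T$ of the values $k_i$ at the times when $T_i=T$. Let $N_T$ be its length. Pad all these subsequences with zeros to length $\max_TN_T$, and put
$$u_L:=\Big(T_1,\ldots,T_m,\ \sum_{T\in\mathcal S}\mathbf k_T\Big).$$
The other maps $u_\ell$ are constant. For $\mathbf z\in\mathbb F_p^m$, let $e(\mathbf z)$ be the corresponding standard basis vector of $\mathbb F_3^{p^m}$. Put
$$G:=\big(e(\mathbf x_\ell)-e(\tilde{\mathbf x}_\ell)\big)_{\ell<L}.$$
Terminal $L$ knows every nominal block $\tilde{\mathbf x}_\ell$, so $G$ is a sum of locally computable vectors. It vanishes on the support of $P^m$.

We check that $(u_L,G)$ determines $f^m$ on every input. If the $\ell$th component of $G$ is zero, then $\mathbf x_\ell=\tilde{\mathbf x}_\ell$. Otherwise, its entries $1$ and $-1$ identify both $\mathbf x_\ell$ and $\tilde{\mathbf x}_\ell$. In either case $\mathbf x_\ell-\tilde{\mathbf x}_\ell$ is known. The first two components of $f$ are thus known at every time, and so is the indicator in the third.

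Suppose that this indicator equals one at time $i$. Every terminal $\ell<L$ outside $T_i$ then differs from its nominal symbol, so its whole nominal block is known. Each $T\in\mathcal S\setminus\{T_i\}$ contains such a terminal, because all members of $\mathcal S$ have the same size. Hence $\mathbf k_T$ is known for every $T\ne T_i$. Subtracting these from the sum in $u_L$ gives $\mathbf k_{T_i}$, and therefore $k_i$.

Lemma 3 of the appendix now gives
$$\limsup_{\delta\to0}R^*(P_\delta|f)\le\log\kappa_L+\frac{\mathbb E[\max_TN_T]}{m}\log p.$$
By the law of large numbers, $\mathbb E[\max_TN_T]/m\to1/\kappa_L$ as $m\to\infty$. Since $\rho(f)R^*(P_\delta|f)\ge H(P_\delta)$,
$$\rho(f)\ge\frac{\log\kappa_L+\log p}{\log\kappa_L+\kappa_L^{-1}\log p}.$$
The right side tends to $\kappa_L$ as $p\to\infty$. ∎

## VI. Complexity of the Exact Classification

Suppose that $f$ takes each value at most twice. Up to renaming its values, it is described by its list of *collisions*, the pairs $\{x,y\}$ with $x\ne y$ and $f(x)=f(y)$.

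The HK condition can be checked in polynomial time from this list. For each collision, vary the coordinates outside $D(x,y)$ until the resulting pair is absent from the list or all choices are exhausted. By Theorem 3, this decides whether $\rho(f)$ is finite. Deciding whether it equals one is harder.

**Theorem 4.** The following problem is coNP-hard. The input is a number $L$ and the collision list of a function $f$ on $\{0,1\}^L$ that is at most two-to-one and satisfies the HK condition. The question is whether $f\in\mathcal F^{\sf iid}_{\sf SW}$.

We construct from a Boolean formula a function that belongs to $\mathcal F^{\sf iid}_{\sf SW}$ exactly when the formula is unsatisfiable. The combinatorial core is a rainbow matching problem on paths, a kind of problem known to be NP-hard [11].

### A. The Construction

We first restrict the number of occurrences of each variable, as in [15]. Start from a formula in conjunctive normal form with nonempty clauses, and repeat each clause 64 times. Replace the $r$ occurrences of each variable by new variables $z_1,\ldots,z_r$, and add the clauses $\bar z_i\vee z_{i+1}$, with indices modulo $r$. This preserves satisfiability.

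Every variable now occurs in exactly three distinct clauses, with both signs. After complementing variables where necessary, each is negated exactly once. If there are $N$ variables and $m$ clauses, then $N\le m$ and $m\ge64$, so $8\lceil\log N\rceil\le m$.

Let variable $j$ occur in clauses $c(j,1),c(j,2),c(j,3)$, with the negated occurrence second. Let $v_{j,0}\in\{0,1\}^m$ be the $\lceil\log N\rceil$-bit expansion of $j-1$, repeated eight times and padded with zeros. For $t=1,2,3$, obtain $v_{j,t}$ from $v_{j,t-1}$ by flipping coordinate $c(j,t)$.

Vectors belonging to different variables are at distance at least $8-3-3=2$. Thus the $4N$ vectors are distinct, and two of them are at distance one only if they are $v_{j,t-1}$ and $v_{j,t}$ for some $(j,t)$.

Put $L=m+1$. Write points as $(v,b)$, where terminal $c\le m$ holds $v_c$ and terminal $L$ holds $b$. The collisions of $f$ are the $3N$ disjoint pairs
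$$\{(v_{j,t-1},0),\ (v_{j,t},1)\},\tag{8}$$
one for each occurrence $(j,t)$. The two points in (8) differ exactly at terminals $c(j,t)$ and $L$. The construction takes polynomial time.

We will use the following property:
$$f_A\text{ is injective whenever }A\text{ omits a terminal }c\le m.\tag{9}$$
Indeed, a failure of (9) gives two collisions that are obtained from each other by flipping coordinate $c$. They belong to the same clause, and hence to different variables. But they contain vectors at distance one, which is impossible.

Since $m\ge2$, property (9) implies the HK condition.

**Remark 3.** The sets $\{c,L\}$ connect all terminals. Hence the conditional independence criterion of [17, Theorem 2] fails for every nontrivial partition of $\mathcal L$.

### B. Proof for Unsatisfiable Formulas

Fix a positive distribution $P$. Call the occurrence $(j,t)$ *active* if
$$P(v_{j,t-1},0)>P(v_{j,t-1},1)\quad\text{and}\quad P(v_{j,t},1)>P(v_{j,t},0).$$
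The occurrences $(j,t)$ and $(j,t+1)$ cannot both be active. Set variable $j$ to false exactly when $(j,2)$ is active. Every active occurrence is then a true literal. Since the formula is unsatisfiable, some clause $c$ has no active occurrence.

We construct $Y$ such that $X_c-V-Y$ is a Markov chain and $(X_c,Y)\sim P$, where $Y$ takes the place of $X_{\mathcal L\setminus\{c\}}$.

Each collision belonging to clause $c$ can be written as $\{(v,b),(v',1-b)\}$, where $v$ and $v'$ differ only at $c$ and
$$P(v,b)\le P(v,1-b).$$
When $V$ is the value of this collision, let $Y$ be $(v,1-b)$ with coordinate $c$ deleted. This gives $(X_c,Y)$ mass $P(v,b)$ at the point $(v,1-b)$, and mass $P(v',1-b)$ at the point $(v',1-b)$.

Different collisions of clause $c$ involve different vectors. Let $E$ be the event that $V$ is the value of one of them. We have shown that
$$Q(x):=\Pr\big((X_c,Y)=x,\ E\big)\le P(x)\quad\text{for every }x.$$
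Outside $E$, the value $V$ determines $X_c$. In that case, draw $Y$ with probabilities proportional to $(P-Q)(X_c,\cdot)$. The normalizing constant at $x_c$ is $\Pr(X_c=x_c,E^c)$. Hence $(X_c,Y)\sim P$, and the Markov chain holds by construction.

Apply this channel independently at each time. By (9), $f_{\{c\}}$ is injective. We may therefore use Theorem 1 with $A=\{c\}$, with $g$ the identity, and with $(S_n,Y_n)=(V^n,Y^n)$. The Markov chain gives $\Delta=0$. So every tuple achievable for $f$ is achievable for $(f,x_c)$.

By (9), $f_{\mathcal L\setminus\{c\}}$ is also injective. Apply Theorem 1 to $(f,x_c)$, now with $A=\mathcal L\setminus\{c\}$, with $g$ the identity, and with $S_n=Y_n=X_c^n$. Again $\Delta=0$. The tuple is therefore achievable for the identity function, and $f\in\mathcal F^{\sf iid}_{\sf SW}$.

### C. Proof for Satisfiable Formulas

Fix a satisfying assignment, and choose one true occurrence in each clause. Let $\{a^{(c)},\hat a^{(c)}\}$ be the collision chosen for clause $c$, where $a^{(c)}$ has last bit $0$. Let $P$ be uniform on these $2m$ points.

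Consecutive occurrences have opposite signs, so they are never both chosen. Each vector $v_{j,t}$ therefore appears in at most one point of the support. We need one more observation.

> (∗) Two distinct support points that agree on all but at most one of the first $m$ coordinates differ in that coordinate and in the last bit.

To see this, note that their vectors are distinct, so they must be $v_{j,t-1}$ and $v_{j,t}$. If $(j,t)$ was chosen, the last bits are $0$ and $1$. Otherwise, the points come from the occurrences $(j,t-1)$ and $(j,t+1)$, and the last bits are $1$ and $0$.

Consider the blocks
$$\mathbf a=(a^{(1)},\ldots,a^{(m)}),\qquad\hat{\mathbf a}=(\hat a^{(1)},\ldots,\hat a^{(m)}).$$
They have the same value of $f^m$. At terminal $c\le m$, their sequences differ only at time $c$. At terminal $L$, their sequences are $0^m$ and $1^m$. In particular, they differ at every terminal.

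We verify the remaining hypothesis of Lemma 4. Let $\mathbf y\ne\hat{\mathbf y}$ be blocks in the support of $P^m$ such that, for every terminal $\ell$, either $\mathbf y_\ell=\hat{\mathbf y}_\ell$ or $\{\mathbf y_\ell,\hat{\mathbf y}_\ell\}=\{\mathbf a_\ell,\hat{\mathbf a}_\ell\}$. At time $i$, the points $y^{(i)}$ and $\hat y^{(i)}$ can differ only at terminals $i$ and $L$.

The blocks differ at some time, so (∗) shows that they differ at terminal $L$. We may assume that $\mathbf y_L=0^m$ and $\hat{\mathbf y}_L=1^m$. The points then differ at every time $i$, and by (∗) they differ there at terminal $i$. Thus $\{\mathbf y_\ell,\hat{\mathbf y}_\ell\}=\{\mathbf a_\ell,\hat{\mathbf a}_\ell\}$ for every $\ell$.

It follows that the vectors of $y^{(i)}$ and $\hat y^{(i)}$ agree with the vector of $a^{(i)}$ outside coordinate $i$. These two support points are therefore $a^{(i)}$ and $\hat a^{(i)}$. Their last bits give $\mathbf y=\mathbf a$ and $\hat{\mathbf y}=\hat{\mathbf a}$.

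Lemma 4 now yields $R^*(P_\delta|f)<H(P_\delta)$ for small $\delta>0$. Hence $f\notin\mathcal F^{\sf iid}_{\sf SW}$, and Theorem 4 is proved. ∎

## VII. Conclusion

For symbol-wise functions of positive i.i.d. sources and any number of terminals, the HK condition characterizes optimality of SW coding up to a constant factor. The best constant over all finite alphabets is $\kappa_L$. Exact optimality is coNP-hard to decide from a collision list when $L$ grows. We do not know whether that problem is decidable for general $L$. Our lower bound on the constant uses growing alphabets, so the best factor for binary sources also remains to be determined.

## Appendix: Technical Lemmas

The first lemma is a block version of the scheme of Ahlswede and Han [1].

**Lemma 3.** Let $P$ be any distribution on $\mathcal X_{\mathcal L}$. For each $\ell$, let $u_\ell$ be a map on $\mathcal X_\ell^m$, and let $h_\ell:\mathcal X_\ell^m\to\mathbb F_3^d$. Put $U=(u_\ell(X_\ell^m))_\ell$ and $G=\sum_\ell h_\ell(X_\ell^m)$. Suppose that

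1. $(U,G)$ determines $f^m$ on all of $\mathcal X_{\mathcal L}^m$;
2. $U$ determines $G$ on the support of $P^m$.

Then $\limsup_{\delta\to0}R^*(P_\delta|f)\le H_P(U)/m$.

*Proof.* Under $P_\delta$, divide the source into blocks of length $m$, and send the fewer than $m$ remaining symbols uncoded. Convey the sequence of values of $U$ by SW coding, at a total rate arbitrarily close to $H(U)$ per block.

In addition, all terminals apply the same uniformly random linear map over $\mathbb F_3$ to their sequences of values of $h_\ell$. The sum of these messages is the image of the sequence of values of $G$. Two distinct sequences have the same image with probability equal to the reciprocal of the size of the target space. Typical-set decoding with side information $U$ therefore succeeds at any rate above $H(G|U)$ per terminal and block. By the first assumption,
$$R^*(P_\delta|f)\le\frac1m\big[H_{P_\delta}(U)+L\,H_{P_\delta}(G|U)\big].$$
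The right side is continuous in $\delta$, and $H_P(G|U)=0$ by the second assumption. ∎

The next lemma hides the choice between two blocks. For $m=1$, the idea is that of [7]. Longer blocks that merge pairs of sequences are used for the modulo-sum in [16].

**Lemma 4.** Let $\mathbf a\ne\hat{\mathbf a}$ lie in the support of $P^m$, and put $D=\{\ell:\mathbf a_\ell\ne\hat{\mathbf a}_\ell\}$. Suppose that $f_D^m(\mathbf a_D)=f_D^m(\hat{\mathbf a}_D)$. Let $u_\ell$ identify $\mathbf a_\ell$ with $\hat{\mathbf a}_\ell$ and be injective otherwise. Suppose that $\{\mathbf a,\hat{\mathbf a}\}$ is the only pair of distinct blocks in the support with the same value of $U=(u_\ell)_\ell$. Then
$$\limsup_{\delta\to0}R^*(P_\delta|f)\le\frac{H_P(U)}m<H(P).$$

*Proof.* For $\ell\in D$, put $b_\ell=\mathbf 1[\mathbf x_\ell=\hat{\mathbf a}_\ell]$. Fix $\ell_0\in D$, and let
$$G=(b_\ell-b_{\ell_0})_{\ell\in D}\in\mathbb F_3^{D}.$$
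If $G\ne0$, a nonzero entry determines $b_{\ell_0}$. All the bits are then known, and together with $U$ they determine $\mathbf x$.

If $G=0$, all the bits are equal. Then $U$ determines $\mathbf x$ unless $\mathbf x_D\in\{\mathbf a_D,\hat{\mathbf a}_D\}$. In that case, $U$ determines $\mathbf x_{D^c}$, and both candidates have the same value of $f^m$. The first assumption of Lemma 3 therefore holds.

The second holds because $G=0$ at both $\mathbf a$ and $\hat{\mathbf a}$. Finally, $U$ merges two blocks of positive probability, so $H_P(U)<mH(P)$. ∎

## References

[1] R. Ahlswede and T. S. Han, "On source coding with side information via a multiple-access channel and related problems in multi-user information theory," *IEEE Trans. Inf. Theory*, vol. 29, 1983.

[2] N. Bertschinger, J. Rauh, E. Olbrich, J. Jost, and N. Ay, "Quantifying unique information," *Entropy*, vol. 16, 2014.

[3] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed., Cambridge University Press, 2011.

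[4] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed., Wiley, 2006.

[5] X. Guang, R. W. Yeung, S. Yang, and C. Li, "Improved upper bound on the network function computing capacity," arXiv:1710.02252.

[6] T. S. Han, "Nonnegative entropy measures of multivariate symmetric correlations," *Information and Control*, vol. 36, 1978.

[7] T. S. Han and K. Kobayashi, "A dichotomy of functions $F(X,Y)$ of correlated sources $(X,Y)$ from the viewpoint of the achievable rate region," *IEEE Trans. Inf. Theory*, vol. 33, 1987.

[8] J. Körner and K. Marton, "How to encode the modulo-two sum of binary sources," *IEEE Trans. Inf. Theory*, vol. 25, 1979.

[9] S. Kuzuoka and S. Watanabe, "A dichotomy of functions in distributed coding: An information spectral approach," arXiv:1408.5971.

[10] S. Kuzuoka and S. Watanabe, "On distributed computing for functions with certain structures," arXiv:1602.08204.

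[11] V. B. Le and F. Pfender, "Complexity results for rainbow matchings," *Theoretical Computer Science*, vol. 524, 2014.

[12] M. Madiman and P. Tetali, "Information inequalities for joint distributions, with interpretations and applications," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[13] C. Nair and Y. N. Wang, "On optimal weighted-sum rates for the modulo sum problem," *Proc. IEEE Int. Symp. Inf. Theory*, 2020.

[14] D. Slepian and J. K. Wolf, "Noiseless coding of correlated information sources," *IEEE Trans. Inf. Theory*, vol. 19, 1973. For more than two terminals, see also [4].

[15] C. A. Tovey, "A simplified NP-complete satisfiability problem," *Discrete Applied Mathematics*, vol. 8, 1984.

[16] Y. Tsujino and S. Watanabe, "The condition for structured coding to improve random coding in the binary modulo-sum problem," arXiv:2606.25570.

[17] S. Watanabe, "A classification of functions in multiterminal distributed computing," arXiv:1712.02985.

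[18] R. W. Yeung and Z. Zhang, "On symmetrical multilevel diversity coding," *IEEE Trans. Inf. Theory*, vol. 45, 1999.
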